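\documentclass[letterpaper,11pt,abstracton]{scrartcl}
\usepackage{fullpage,amsmath,amssymb,enumerate,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\pfof}[1]{\noindent\textbf{Proof of #1: }}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{cor}[tm]{Corollary}
\newtheorem{dfn}[tm]{Definition}

\begin{document}

\title{Approximation schemes for RNA energy barriers and a square-root bound for random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bipartite graph ordering problem, items are bought and sold subject to
precedence constraints, and the aim is to keep the required capital, or
\emph{budget}, small. On circle bipartite graphs this is the NP-complete problem
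of finding the energy barrier of a direct folding pathway between two
pseudoknot-free structures of an RNA strand. Rafiey, Kinne, Ma\v{n}uch and
Rafiey asked how well it can be approximated.

We give approximation schemes, which also cover the general barrier problem
where temporary base pairs are allowed. For a strand of $N$ bases whose pairs
contribute bounded, additive, stabilizing energies, a pathway within $\Delta$ of
optimal can be found in time $2^{O(N/\Delta)}N^{O(1)}$. Error $N/\log N$ is thus
achievable in polynomial time, whereas error $N^{1-\delta}$ is NP-hard for direct
pathways. For fixed $\eps$ we also obtain, in polynomial time, a
$(1-\eps)$-approximation of the saddle energy when the pair energies are
unbounded, and additive error $\eps N$ for loop energies of Turner type with
affine multiloops.

For a sequence of independent, identically distributed letters with additive pair
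energies, we prove two bounds that hold with probability at least $1-e^{-t}$ for
$t\ge1$. Every two structures are joined by a pathway, possibly using temporary
pairs, that rises at most $O(t\sqrt N)$ above the higher of them. The Metropolis
folding dynamics at any fixed positive temperature mixes in time
$\exp(O(t\sqrt N))$. The first is the upper bound in the square-root law observed
numerically by Morgan and Higgs. We do not prove a matching lower bound.
\end{abstract}

\section{Motivation and Introduction}

\paragraph{Ordering with a Budget}
Let $H=(B,S)$ be a bipartite graph with a price $p(v)\ge0$ on each vertex. The
vertices of $B$ must be bought and those of $S$ must be sold, and a vertex can be
sold only after all its neighbours have been bought. The budget of an ordering is
the maximum, over its prefixes, of the amount spent minus the amount earned. The
\emph{bipartite graph ordering problem} of Rafiey, Kinne, Ma\v{n}uch and Rafiey
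\cite{RKMR} asks for the least budget $bg(H)$.

The problem comes from molecular folding, where $H$ is a \emph{circle bipartite
graph}: $B$ and $S$ are non-crossing families of arcs above a line, and two arcs
are adjacent when they cross. We assume that the arcs are given. The closing
section of \cite{RKMR} proposes the study of approximation and singles out this
class.

\paragraph{Our Problem -- Energy Barriers}
An \emph{arc} is a pair of points of $[N]=\{1,\dots,N\}$. Two arcs \emph{conflict}
if they cross or share an end. Some arcs are \emph{allowed}, and a
\emph{structure} is a conflict-free set of allowed arcs. In an \emph{additive
model} each allowed arc has a price $p(a)\ge0$, and a structure $X$ has energy
$E(X)=-p(X)=-\sum_{a\in X}p(a)$.

A \emph{pathway} is a sequence of structures in which each step adds or removes
one arc. Its \emph{height} is the largest energy on it. The \emph{saddle energy}
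$h(X,Y)$ is the least height of a pathway from $X$ to $Y$, and the \emph{barrier}
is $h(X,Y)-E(X)$. A pathway from $X$ to $Y$ has \emph{overshoot} $b$ if its height
is at most $\max\{E(X),E(Y)\}+b$.

If only the arcs of two disjoint structures $B$ and $S$ are allowed, the barrier
from $B$ to $S$ is the budget of their conflict graph (Lemma~\ref{lm:order}).
This is the \emph{direct} problem. A shared end can be split in two so that its
arcs cross, so the conflict graph is a circle bipartite graph. In the
\emph{general} problem for an RNA strand, all admissible pairs of complementary
bases are allowed, and a pathway may use temporary pairs that belong to neither
end.

\paragraph{Applications}
Barriers govern how slowly a molecule passes from one fold to another, and they
are used in the design of RNA switches and in models of folding kinetics
\cite{FHMS,FHSW}. Morgan and Higgs \cite{MH} found numerically that barriers
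between ground states of a random sequence grow roughly like $N^{1/2}$. Hyeon and
Thirumalai \cite{HT} argued on physical and experimental grounds that folding
times of natural RNAs grow like $\exp(c\sqrt N)$. We ask both how accurately
barriers can be computed and how large they typically are.

\paragraph{Previous Work}
The direct problem is NP-complete with unit prices \cite{MTSC}. There are exact
and parameterized algorithms for it \cite{TMRM,BMP}, and the ordering problem is
polynomial on several graph classes \cite{RKMR,GHKW}. Gottschau et
al.~\cite{GHKW} observed that deciding whether the budget is zero is NP-hard. A
guarantee for all instances therefore cannot be a multiple of the barrier. For
the general problem one uses enumeration of the landscape \cite{FHSW} or
heuristics \cite{DLVC}. We know of no earlier polynomial-time algorithm with
error $o(N)$ for either problem.

In graph terms, computing $-h(X,Y)$ is MaxMin Independent Set Reconfiguration.
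Hoang, Ohsaka, Saito and Tamura \cite{HOST} give approximation schemes for sparse
classes, such as graphs of bounded treewidth. They also exclude ratio
$n^{1-\eps}$ on bipartite graphs, assuming the Small Set Expansion Hypothesis and
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. Circle bipartite graphs are not sparse,
since they include all bicliques.

With unit pair energies, Mathieson and Condon \cite{MC} showed that barriers are
bounded for two-letter sequences and can be $\Theta(N)$ for four letters. For
random sequences, Gadgil and Krishnapur \cite{GK} proved that the ground state
energy per base converges and is concentrated. Rapid mixing is known for a
sequence-independent model of RNA branching \cite{KP}. We know of no earlier proof
of a sublinear barrier bound, or of a subexponential mixing bound, for random
four-letter sequences.

\subsection{Our Results}

All algorithms are deterministic, and running times count arithmetic operations.
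Throughout, $0<\eps\le1$.

\paragraph{An Approximation Scheme}
\begin{tm}\label{thm:main}
Consider an additive model on $N$ points with prices in $[0,1]$, and let
$1\le\Delta\le N$.
\begin{enumerate}[(a)]
\item Given $X$ and $Y$, a pathway between them of height at most
$h(X,Y)+\Delta$ can be found in time $2^{O(N/\Delta)}N^{O(1)}$.
\item A family of structures, no two of which are joined by a pathway with
overshoot $\Delta$, has at most $2^{O(N/\Delta)}$ members. Some models have such a
family with $2^{\lfloor N/(4\Delta+4)\rfloor}$ members.
\end{enumerate}
\end{tm}
By part (b), the number of basins of depth greater than $\eps N$ is at most
$2^{O(1/\eps)}$, whatever the sequence and its length. For the question of
\cite{RKMR} we get the following answer.

\begin{cor}\label{cor:budget}
Let $H=(B,S)$ be a circle bipartite graph with $n$ vertices.
\begin{enumerate}[(a)]
\item For arbitrary prices, an ordering with budget at most
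$bg(H)+\eps\,p(B\cup S)$ can be found in time $2^{O(1/\eps)}n^{O(1)}$.
\item For unit prices, additive error $n/\log n$ is achievable in polynomial
time, and additive error $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$.
\end{enumerate}
\end{cor}

\paragraph{Arbitrary Prices and Loop Energies}
The number $-h(X,Y)$ is the largest total price that can be kept throughout a
pathway. It may be far smaller than $p(X)$, but it can still be approximated
within any ratio.

\begin{tm}\label{thm:ratio}
In any additive model, a pathway from $X$ to $Y$ of height at most
$(1-\eps)h(X,Y)$ can be found in time $N^{O(1/\eps)}$. Hence weighted MaxMin
Independent Set Reconfiguration has a polynomial-time approximation scheme on
circle graphs.
\end{tm}

\begin{tm}\label{thm:loop}
In a loop model with bounded integer parameters and affine multiloop energies
(Definition~\ref{dfn:loop}), a pathway from $X$ to $Y$ of height at most
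$h(X,Y)+\eps N$ can be found in time $N^{O(1/\eps)}$.
\end{tm}

\paragraph{Random Sequences}
Fix a finite alphabet, a set of pairs of letters that can bond, a price in
$[0,1]$ for each such pair, and an integer $\theta\ge0$. Draw $N$ letters
independently from one distribution. The arc $(i,j)$ is allowed if $j-i>\theta$
and its letters can bond, and it has the price of these letters. The
\emph{Metropolis dynamics} at inverse temperature $\beta\ge0$ makes each one-arc
move $X\to Y$ at rate $\min\{1,e^{-\beta(E(Y)-E(X))}\}$.

\begin{tm}\label{thm:random}
In this additive model, for all $N$ and $t\ge1$, each of the following holds with
probability at least $1-e^{-t}$.
\begin{enumerate}[(a)]
\item Every two structures are joined by a pathway with overshoot $Ct\sqrt N$,
which can be found in time $O(N^3)$. Here $C=C(\theta)$.
\item The Metropolis dynamics has mixing time at most $\exp(Ct\sqrt N)$. Here
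$C=C(\theta,\beta)$.
\end{enumerate}
\end{tm}
The pathways in (a) may use temporary pairs. The bound holds for all pairs of
structures at once, and in particular for the ground states studied in \cite{MH}.

\section{Some Simple Cases}\label{sec:simple}

Two elementary constructions give the lower bounds stated above.

\paragraph{Bicliques}
Let $d=\lfloor\Delta\rfloor+1$. Take $d$ nested arcs that cross $d$ other nested
arcs, all of price $1$, and place $k=\lfloor N/(4d)\rfloor$ copies side by side.
There are $2^k$ ground states. A pathway between two of them must at some moment
leave one copy empty, and its energy is then at least $d>\Delta$ above the
minimum. This proves the last sentence of Theorem~\ref{thm:main}.

\paragraph{Parallel Arcs}
\begin{lemma}\label{lm:copies}
Let $H$ be a circle bipartite graph with integer prices. Replace each arc $a$ by
$p(a)$ parallel arcs of price $1$. The budget is unchanged, and an ordering of
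the new graph yields an ordering of $H$ with no larger budget.
\end{lemma}
\pf An ordering of $H$ gives an ordering of the copies with the same budget.
Conversely, buy an arc when its last copy is bought, and sell an arc when its
first copy is sold. Arcs of price zero are bought first or sold last. This
respects the precedence constraints and never increases the net spending. \qed

Take a unit-price instance with $n_0$ arcs and make
$L=(2n_0)^{\lceil1/\delta\rceil}$ copies of each arc. The budget is multiplied by
$L$, and the new size $n=Ln_0$ satisfies $n^{1-\delta}\le L/2$. An ordering with
error $n^{1-\delta}$ thus determines the original budget. With \cite{MTSC}, this
proves the hardness in Corollary~\ref{cor:budget}(b).

\section{Definitions and Concepts}

We first relate pathways to orderings. Thachuk et al.~\cite{TMRM} showed that
repeatedly adding and removing an arc does not help in the direct problem. We
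need an algorithmic version with prices, and use the standard uncrossing argument
from graph searching \cite{BS}.

\begin{lemma}\label{lm:order}
Let $B$ and $S$ be disjoint structures with conflict graph $H$, and allow only
the arcs of $B\cup S$. Then $bg(H)=h(B,S)-E(B)$. A pathway from $B$ to $S$ of
height $E(B)+K$ can be turned into an ordering with budget at most $K$ in time
polynomial in its length and $N$.
\end{lemma}
\pf Call $D\subseteq B\cup S$ an \emph{ideal} if it contains all neighbours of its
vertices in $S$, and put $c(D)=p(D\cap B)-p(D\cap S)$. The map
$X\mapsto(B\setminus X)\cup(S\cap X)$ is a bijection from structures to ideals,
and the image of $X$ has cost $E(X)-E(B)$. So every ordering is a pathway.

Conversely, let $\emptyset=D_0,\dots,D_r=B\cup S$ be a pathway with all costs at
most $K$. We maintain ideals $\emptyset=C_0\subseteq\dots\subseteq C_t$ of cost at
most $K$, growing by at most one vertex per step, with $C_t\supseteq D_t$. Let
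$M$ be a cheapest ideal with $D_{t+1}\subseteq M\subseteq D_{t+1}\cup C_t$. It can
be found by a minimum cut computation \cite{Pi}. We have $c(M)\le K$ and
$|M\setminus C_t|\le1$, and by the choice of $M$,
\[
c(C_i\cap M)=c(C_i)+c(M)-c(C_i\cup M)\le c(C_i).
\]
Take $C_0\cap M,\dots,C_t\cap M,M$ as the next chain. The last chain is the
required ordering. \qed

\begin{dfn}
Let $U$ be a set of points. A structure is \emph{on} $U$ if all its arcs have both
ends in $U$, and $X[U]$ is the set of arcs of $X$ with both ends in $U$. An
\emph{interval} is a set of consecutive integers, and a \emph{segment} of $U$ is
the intersection of $U$ with an interval. A segment $I$ is \emph{balanced} if
$|U|/3\le|I|\le2|U|/3$. It is \emph{closed} for a structure on $U$ if no arc of
the structure has exactly one end in $I$. Disjoint sets $U_1,U_2$ are
\emph{separated} if no arc within $U_1$, allowed or not, crosses an arc within
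$U_2$.
\end{dfn}
If $I$ is a segment of $U$, then $I$ and $U\setminus I$ are separated. The next
lemma is the usual balanced separator of a parse tree.

\begin{lemma}\label{lm:split}
If $|U|=m\ge6$, every structure on $U$ has a closed balanced segment.
\end{lemma}
\pf Take a shortest closed segment $I$ with $|I|\ge m/3$. If its two ends form an
arc of the structure, deleting them leaves a closed segment, so
$|I|<m/3+2\le2m/3$. Otherwise cut $I$ after the partner of its first point, or
after that point if it is unpaired. Both parts are closed and shorter than $I$,
so $|I|<2m/3$. \qed

Overshoots on separated sets do not add up. This is a form of the rule in
\cite{RKMR} that profitable parts are processed first. Related arguments bound
reconfiguration thresholds by width parameters \cite{BJM,HOST}.

\begin{lemma}\label{lm:combine}
In an additive model, let $U_1,U_2$ be separated. Suppose that, for $i=1,2$, there
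is a pathway on $U_i$ from $X_i$ to $Y_i$ with overshoot $b$. Running them one
after the other, in a suitable order, gives a pathway from $X=X_1\cup X_2$ to
$Y=Y_1\cup Y_2$ with overshoot $b$.
\end{lemma}
\pf The energies of $Y_1\cup X_2$ and $X_1\cup Y_2$ sum to $E(X)+E(Y)$. So one of
them, say the first, is at most $\max\{E(X),E(Y)\}$. Run the first pathway with
$X_2$ in place, and then the second with $Y_1$ in place. \qed

In an additive model, a structure of least energy on $m$ points that avoids a
given set of arcs can be found in time $O(m^3)$ by dynamic programming \cite{NJ}.

\section{An Approximation Scheme for Budgets and Barriers}

We cover all structures by a small number of classes. Within a class any two
structures are joined with small overshoot, and the cheapest way to pass from one
class to another is an ordinary folding problem.

The classes come from applying Lemma~\ref{lm:split} recursively. To keep their
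number small, we record the ends of each segment only approximately. Large sets
are few, so they can be split more precisely than small ones. This makes both the
total error and the total description length geometric sums.

\begin{dfn}
Fix a real $D\ge6$. A \emph{plan} on $U$ is defined recursively. If $|U|\le D$,
there is just one plan, a leaf. Otherwise let $m=|U|$, number the points of $U$ as
$0,\dots,m-1$, and put $s=\lceil D^2/m\rceil$. Choose integers
$0\le i\le j\le m/s$ such that the sets
\[
U_1=\{x: is+s-1\le x<js\},\qquad U_2=\{x: x<is\ \text{ or }\ x\ge js+s-1\}
\]
have at most $2m/3$ points each. The plan consists of this choice together with
plans on $U_1$ and $U_2$. The set $U\setminus(U_1\cup U_2)$ is the \emph{guard} of
this node. A structure \emph{fits} the plan if at no node it has an arc between
$U_1$ and $U_2$.
\end{dfn}
The sets $U_1,U_2$ are separated, and the guard has at most $2(s-1)<2D^2/m$
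points.

\begin{lemma}\label{lm:plans}
Let $N\ge D$. There are $2^{O(N/D)}$ plans on $[N]$, and every structure fits one
of them.
\end{lemma}
\pf Consider the nodes of a plan whose size lies in $((3/2)^rD,(3/2)^{r+1}D]$, for
an integer $r\ge0$. None is a descendant of another, so their sets are disjoint
and there are at most $(2/3)^rN/D$ of them. At such a node $m/s\le(m/D)^2$, so
$O(r+1)$ bits specify $i$ and $j$. Listing the choices in preorder describes the
plan with $\sum_rO(r+1)(2/3)^rN/D=O(N/D)$ bits.

Given $X$, build a plan from the top. At a set $U$, let $\{x:a\le x<b\}$ be a
closed balanced segment for $X[U]$, and take $i=\lfloor a/s\rfloor$ and
$j=\lfloor b/s\rfloor$. Then $U_1$ lies inside the segment and $U_2$ lies outside
it. \qed

\begin{lemma}\label{lm:within}
Let all prices be in $[0,1]$. Two structures that fit the same plan are joined by
a pathway with overshoot $7D$ and at most $N$ steps, computable in polynomial
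time.
\end{lemma}
\pf Let $X,Y$ be structures on $U$ that fit a plan on $U$. At a leaf, remove $X$
and then add $Y$. This has overshoot $D$.

At any other node, with guard $Z$, first remove the arcs of $X$ that touch $Z$.
This leaves $X[U_1]\cup X[U_2]$. Pass to $Y[U_1]\cup Y[U_2]$ by recursion and
Lemma~\ref{lm:combine}, and then add the remaining arcs of $Y$. The overshoot
exceeds the larger of the two recursive overshoots by at most $|Z|$.

Going up from a leaf, the sizes of the nodes exceed $D$ and grow by a factor of
at least $3/2$. The guards on this route therefore have at most
$\sum_{r\ge0}2D(2/3)^r=6D$ points in total. Each arc of $X$ is removed once and
each arc of $Y$ is added once. \qed

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State \textbf{Input:} an additive model with prices in $[0,1]$, structures $X,Y$, and $D\ge6$
\State \textbf{Output:} a pathway from $X$ to $Y$ of height at most $h(X,Y)+7D$
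\For{all plans $P,Q$ on $[N]$}
  \State Compute a structure $R(P,Q)$ of least energy that fits both $P$ and $Q$.
\EndFor
\State Form a graph on $X$, $Y$ and all $R(P,Q)$, joining structures that fit a common plan.
\State Find a path from $X$ to $Y$ in it whose largest energy $\lambda$ is as small as possible.
\State \Return this path with each edge replaced by the pathway of Lemma~\ref{lm:within}.
\end{algorithmic}
\caption{\textsc{Saddle} $(X,Y,D)$}\label{alg}
\end{algorithm}

\pfof{Theorem~\ref{thm:main}}
There are at most $3^N$ structures, so exhaustive search handles $\Delta<42$.
Otherwise run Algorithm~\ref{alg} with $D=\Delta/7$. Fitting a plan only forbids
arcs, so each $R(P,Q)$ is found in time $O(N^3)$. The running time follows from
Lemma~\ref{lm:plans}.

The output has height at most $\lambda+\Delta$, so we must show
$\lambda\le h(X,Y)$. Let $X=X_0,\dots,X_r=Y$ be an optimal pathway. The larger of
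$X_{t-1}$ and $X_t$ fits some plan $P_t$, and hence both do. Then
\[
X,\ R(P_1,P_2),\ \dots,\ R(P_{r-1},P_r),\ Y
\]
is a walk in our graph. Since $X_t$ fits $P_t$ and $P_{t+1}$, we have
$E(R(P_t,P_{t+1}))\le E(X_t)\le h(X,Y)$. This proves (a). In (b), no two members
of the family fit the same plan, so Lemma~\ref{lm:plans} gives the upper
bound. \qed

\pfof{Corollary~\ref{cor:budget}}
Let $W=p(B\cup S)>0$ and $u=\eps W/(4n)$. Round all prices down to multiples of
$u$. This changes the budget of any ordering by at most $\eps W/4$. With $u$ as
the unit, Lemma~\ref{lm:copies} gives a unit-price instance that can be placed on
$N=\lceil8n/\eps\rceil$ points. Apply Theorem~\ref{thm:main} with $\Delta=2n$, and
then Lemmas~\ref{lm:order} and~\ref{lm:copies}. The total error is at most
$2nu+\eps W/2=\eps W$. For (b), take $\eps=1/\log n$ and recall
Section~\ref{sec:simple}. \qed

\section{Approximation Schemes for Arbitrary Prices and Loop Energies}

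We follow the same strategy, but now record the cuts exactly.

\begin{dfn}
A \emph{dissection} is a partition of $[N]$ into pairwise separated \emph{cells}.
The gap between $i$ and $i+1$ is a \emph{break} if these points lie in different
cells. A structure \emph{fits} the dissection if each of its arcs lies within a
cell.
\end{dfn}
Below we use only dissections with at most $12/\eps$ breaks. There are
$N^{O(1/\eps)}$ of them.

\begin{lemma}\label{lm:dissect}
Give the points non-negative weights $w$ with total $W$. Every structure fits a
dissection with at most $12/\eps$ breaks in which each cell has at most two points
or has weight at most $\eps W$.
\end{lemma}
\pf Start with one cell. While some cell $U$ violates the condition, take a
shortest closed segment $I$ of $U$ with $w(I)\ge w(U)/3$. If $I$ is a single
point, or its ends form an arc of the structure, let $A$ be this point or pair
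and split $U$ into $A$, $I\setminus A$ and $U\setminus I$. Otherwise $I$ is the
union of two shorter closed segments, and we split $U$ into $I$ and
$U\setminus I$. Every part other than $A$ has weight at most $2w(U)/3$.

As in Lemma~\ref{lm:plans}, at most $(2/3)^r/\eps$ of the cells that are split
have weight in $((3/2)^r\eps W,(3/2)^{r+1}\eps W]$. So there are at most $3/\eps$
splits, and each creates at most four breaks. \qed

\pfof{Theorem~\ref{thm:ratio}}
If $R$ and $R'$ fit a dissection, define a pathway from $R$ to $R'$ as follows.
First add the missing arcs of $R'$ in the cells with two points. Then, for each
larger cell in turn, remove the arcs of $R$ and add those of $R'$. Finally remove
the surplus arcs in the cells with two points. Call this a \emph{sweep}.

For all dissections $P,Q$, compute a structure $R(P,Q)$ of largest price that fits
both. Consider all sweeps among these structures, $X$ and $Y$. By a bottleneck
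path computation, find a concatenation of sweeps from $X$ to $Y$ of least height.
This takes time $N^{O(1/\eps)}$.

Let $X_0,\dots,X_r$ be an optimal pathway and put $M_t=X_{t-1}\cap X_t$. Give both
ends of each arc of $M_t$ half its price, and give all other points weight zero.
Apply Lemma~\ref{lm:dissect} with these weights to the structure $X_{t-1}\cup X_t$,
obtaining $P_t$. Put $R_0=X$, $R_r=Y$ and $R_t=R(P_t,P_{t+1})$ for $0<t<r$.

For $0<t<r$, the structure $R_t$ is optimal on each cell of the common refinement
of $P_t$ and $P_{t+1}$, and $X_t$ fits that refinement. Hence, for $1\le t\le r$,
both $R_{t-1}$ and $R_t$ have price at least $p(M_t[U])$ in every cell $U$ of
$P_t$. During the sweep from $R_{t-1}$ to $R_t$ along $P_t$, this inequality fails
in at most one cell at a time, and that cell has more than two points. The price
thus stays at least $(1-\eps)p(M_t)\ge-(1-\eps)h(X,Y)$. \qed

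We turn to loop energies. The \emph{loop closed by} an arc $a$ consists of $a$,
the arcs immediately below it (its \emph{children}), and the unpaired points
immediately below it. The \emph{exterior loop} has the outermost arcs as its
children and contains the unpaired points below no arc. A \emph{multiloop} is a
loop with a closing arc and at least two children. Each gap between consecutive
points belongs to the loop of the innermost arc above it, or to the exterior loop
if there is no such arc. We add one more exterior gap between $N$ and $1$.

\begin{dfn}\label{dfn:loop}
Fix a constant $c\ge1$. In a \emph{loop model}, $E(X)$ is the sum of the energies
of the loops of $X$, which are integers given by tables as follows.
\begin{itemize}
\item A loop with a closing arc and at most one child has an arbitrary energy, of
absolute value at most $c$ times the number of its points, counting ends of arcs.
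\item The energy of a multiloop is the sum of one term for its closing arc, one
for each child and one for each unpaired point. The exterior loop has its own
terms for children and unpaired points. Each term depends only on the arc or
point concerned and its role, and has absolute value at most $c$.
\end{itemize}
\end{dfn}
This includes the Turner model \cite{MSZT} with affine multiloops and with
dangling terms that depend only on the arc and the sequence. It does not include
coaxial stacking. In a loop model one move can change the energy by $\Theta(N)$,
for example by opening a large multiloop to the exterior. We therefore treat
single moves separately.

\begin{dfn}
A \emph{frame} consists of a dissection, a set of \emph{marked} gaps that includes
all breaks and the gap between $N$ and $1$, and sets of forced and forbidden
arcs. Its \emph{members} are the structures with all forced arcs and no forbidden
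arc. We require that all members fit the dissection, and that for each marked gap
one of the following holds: its loop is the same in all members; it is a
multiloop with the same closing arc in all members; or it is the exterior loop in
all members.
\end{dfn}

\begin{lemma}\label{lm:frame}
If the cells of a frame have at most $m$ points, any two members are joined by a
pathway with overshoot $4cm$, computable in polynomial time.
\end{lemma}
\pf Members can be combined cell by cell, and deleting an unforced arc from a
member gives a member. Going around a loop of a member $X$, we alternate between
gaps and items, where an item is an arc or an unpaired point. The items on the two
sides of an unmarked gap lie in the same cell. Cut every loop at its marked gaps.
Each resulting piece, and each uncut loop, lies in one cell $U$ and is determined
by $X[U]$. The marked gap at which a piece starts tells us whether it belongs to a
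fixed loop, a multiloop or the exterior loop. Therefore, on members,
\[
E(X)=\text{const}+\sum_UE_U(X[U]),\qquad |E_U|\le2c|U|.
\]
The bound holds because each point is on at most two loops.

To pass from $X$ to $Y$, treat one cell at a time, removing the unforced arcs of
$X$ and adding those of $Y$. Begin with the cells for which
$E_U(Y[U])\le E_U(X[U])$. Between cells the energy is at most $\max\{E(X),E(Y)\}$,
and within a cell it rises by at most $4cm$. \qed

\pfof{Theorem~\ref{thm:loop}}
We may assume $\eps N\ge2$, since otherwise exhaustive search is fast enough.
Consider a move between a structure $M$ and $M-a$. Apply Lemma~\ref{lm:dissect} to
$M$ with unit weights, obtaining cells of at most $\eps N$ points. Forbid all arcs
between cells. Mark the breaks, the gap between $N$ and $1$, and the two gaps next
to the left end of $a$. For each marked gap, look at its loop in $M$.
\begin{itemize}
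\item If it is the exterior loop, forbid all arcs above the gap.
\item If it has a closing arc and at most two children, force these arcs and
forbid all arcs at its unpaired points.
\item Otherwise force its closing arc $b$ and three of its children. Forbid every
arc strictly below $b$ that lies above the gap or strictly above one of these
children.
\end{itemize}
This is a frame $T$ that has $M$ as a member and forces $a$.

The structures $Z-a$, for $Z$ a member of $T$, are the members of a second frame
$T^-$, which forbids $a$ and all arcs in conflict with it. To check that $T^-$ is
a frame, note that only the two loops at $a$ change. They merge into the exterior
loop or into a loop with a fixed closing arc. In the latter case, either both
loops were fixed, or one had at least three children and the merged loop is a
multiloop.

The pair $(T,a)$ is specified by a dissection and $O(1)$ arcs for each marked gap.
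We list all $N^{O(1/\eps)}$ specifications of this form that have a member and
have cells of at most $\eps N$ points. The dynamic program for loop energies
\cite{ZS} minimizes $E$ in polynomial time subject to forced and forbidden arcs.
We use it to find a common member of least energy for every two of the frames
$T,T^-$ that have one.

For members $Z$ of $T$, the difference $E(Z-a)-E(Z)$ is a constant plus a sum of
integers in $[-2c,2c]$, one for each child and unpaired point of the two loops at
$a$. These loops are identified by their closing arcs, or as the exterior loop.
Carry the partial sum, which has $O(N)$ values, as an extra index in the dynamic
program. This finds a member $Z_T$ that minimizes $\max\{E(Z),E(Z-a)\}$.

Form a graph on $X$, $Y$, the common members, and all $Z_T$ and $Z_T-a$. Join two
structures if they are members of one frame or differ in one arc. In an optimal
pathway, replace each move by the corresponding move between $Z_T$ and $Z_T-a$.
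Each intermediate structure is a member of a frame of the preceding move and of a
frame of the next move. Replace it by their least common member. We get a walk
from $X$ to $Y$ with all energies at most $h(X,Y)$.

A bottleneck path and Lemma~\ref{lm:frame} now give height at most
$h(X,Y)+4c\eps N$. Replacing $\eps$ by $\eps/(4c)$ completes the proof. \qed

\section{Barriers and Folding Times for Random Sequences}

Two structures have closed balanced segments $I$ and $J$, which may overlap badly.
We pass between them through the best structure for which both segments are
closed. For a random sequence this costs little, because the optimum on a union
of few intervals is close to a fixed multiple of its size. Costs of this kind are
called pinching energies by Bundschuh and Hwa \cite{BH}.

Extend the random sequence to all positive integers. For a finite set $U$, let
$F(U)$ denote either
\[
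\max_{X\text{ on }U}p(X)\qquad\text{or}\qquad\log\sum_{X\text{ on }U}e^{\beta p(X)} .
\]
The next three lemmas hold for both choices. Logarithms are natural. The letter
$C$ denotes constants that depend only on $\theta$ and, for the second choice, on
$\beta$.

Clearly $F$ is monotone, $0\le F(U)\le C|U|$, and $F(U\cup V)\ge F(U)+F(V)$ for
separated $U,V$. An interval is separated from every set disjoint from it. So
$\mu(n)=\Ex F([n])$ is superadditive, and $\alpha=\lim\mu(n)/n=\sup\mu(n)/n\le C$.
Put
\[
d(n)=\alpha n-\mu(n)\ge0,\qquad \Phi(U)=F(U)-\alpha|U| .
\]
The function $d$ is subadditive, and $d(n)/n\to0$.

We use the following concentration inequality; see \cite{Ma} and
\cite[Chapter 6]{BLM}. Let $G$ be a function of independent variables, and let
$G_i$ be its infimum over the $i$th variable. If $\sum_i(G-G_i)^2\le1$ everywhere,
then
\begin{equation}\label{eq:conc}
\Pr(|G-\Ex G|\ge u)\le2\exp\bigl(-u^2/(2+2u/3)\bigr)\qquad(u\ge0).
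\end{equation}

\begin{lemma}\label{lm:basic}
Let $|U|=m\ge1$.
\begin{enumerate}[(i)]
\item If $m\ge6$, some balanced segment $I$ satisfies
$F(U)\le F(I)+F(U\setminus I)+2\log m$.
\item $\Pr(|F(U)-\Ex F(U)|\ge Cu\sqrt m)\le2e^{-u}$ for all $u\ge0$.
\item If $U$ is a union of $q$ intervals, then $|\Ex F(U)-\mu(m)|\le Cq\sqrt m$.
\end{enumerate}
\end{lemma}
\pf Part (i) follows from Lemma~\ref{lm:split}, as there are at most $m^2$
balanced segments. For the other parts we show that, for every sequence,
\begin{equation}\label{eq:squares}
\sum_{i\in U}\bigl(F(U)-F(U-i)\bigr)^2\le Cm .
\end{equation}
For the maximum, each difference lies in $[0,1]$.

For the second choice of $F$, draw $X$ on $U$ with probability proportional to
$e^{\beta p(X)}$, and write $\langle\cdot\rangle$ for the average. Let $X'$ be $X$
without its arc at $i$, and let $\Ent$ be Shannon entropy. The Gibbs variational
principle gives $F(U)=\Ent(X)+\beta\langle p(X)\rangle$ and
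$F(U-i)\ge\Ent(X')+\beta\langle p(X')\rangle$. Thus
$F(U)-F(U-i)\le\beta+\Ent(X\mid X')$.

Let $f_i$ count the unpaired points of $U$ in the loop closed by the arc at $i$,
with $f_i=0$ if $i$ is unpaired. We can recover $X$ from $X'$, from $f_i$, and from
whether $i$ is unpaired, a left end or a right end. Indeed, walking from $i$ in the
given direction and jumping over arcs, the partner of $i$ is the $(f_i+1)$th
unpaired point of $U$ that we meet. A non-negative integer variable with mean $z$
has entropy at most $1+\log(1+z)\le1+\sqrt z$. Hence
\[
0\le F(U)-F(U-i)\le\beta+\log3+1+\sqrt{\langle f_i\rangle}.
\]
Since $\sum_if_i\le2m$, this proves \eqref{eq:squares}.

The value $F(U-i)$ does not depend on letter $i$, and it is a lower bound on $F(U)$
for every choice of that letter. So \eqref{eq:conc} and \eqref{eq:squares} give
(ii).

For (iii), delete the next $\theta$ points of $U$ (or all that remain) after each
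jump from one interval of $U$ to the next. Let $U'$ be the remaining set and
$V'\subseteq[m]$ the set of ranks in $U$ of its points. Two points of $U'$ differ
by more than $\theta$ exactly when their ranks do. So $F(U')$ and $F(V')$ have the
same distribution. By \eqref{eq:squares}, each of the at most $\theta q$ deletions,
from $U$ or from $[m]$, changes $F$ by at most $C\sqrt m$. \qed

By (ii), the largest deviation of $F$ from its mean among $M$ fixed sets of size
at most $m$ has expectation at most $C\sqrt m\log(2M)$. A union bound over all
segments would thus lose a logarithm. We avoid this by rounding sets outwards to
a coarse grid, as in bracketing arguments for empirical processes.

A \emph{block of level $j$} is an interval $(k2^j,(k+1)2^j]$ with $k\ge0$ an
integer. For $n$ a multiple of $2^j$, put
\[
e_j(n)=2\sum_{i=0}^j\max\{|\Phi(Q)|:Q\subseteq[n]\text{ a block of level }i\}.
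\]
An interval $I\subseteq[n]$ with $|I|\le2^j$ is a disjoint union of blocks, at most
two of each level $i\le j$. Hence $\Phi(I)\ge-e_j(n)$. If $U^+\subseteq[n]$ is
obtained from $U$ by adding $r$ disjoint intervals of this kind, then
\begin{equation}\label{eq:round}
\Phi(U)\le\Phi(U^+)+r\,e_j(n).
\end{equation}

Bounding the error in the mean by concentration and a decomposition of the
optimum is a method of Alexander \cite{Al}. For longest common subsequences he
obtained error $O(\sqrt{n\log n})$.

\begin{lemma}\label{lm:mean}
$d(m)\le C\sqrt m$ for all $m$.
\end{lemma}
\pf We prove $d(m)\le A\sqrt m$ by induction. Let $L=2240^2$. The constant $A$ is
chosen at the end, and the constants $C$ do not depend on it. The case $m\le L$
holds if $A\ge\alpha\sqrt L$. For $m>L$, choose $\ell=2^j$ with
$m/(2L)<\ell\le m/L$.

Let $n>m/2$ be a multiple of $\ell$, so that $n\ge24\ell$. The induction hypothesis
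gives $d(2^i)\le A2^{i/2}$ for $i\le j$. Therefore
\[
\Ex\,e_j(n)\le2\sum_{i\le j}2^{i/2}\bigl(A+C\log(2n/2^i)\bigr)
\le7A\sqrt\ell+C\sqrt\ell\log(n/\ell).
\]
Take $I$ from Lemma~\ref{lm:basic}(i) for $U=[n]$, and let $J=[n]\setminus I$. Let
$I^+$ and $J^+$ be the unions of the blocks of level $j$ that meet $I$ and $J$
respectively. Each adds at most two intervals shorter than $\ell$, so
\eqref{eq:round} gives
\[
\Phi([n])\le\Phi(I^+)+\Phi(J^+)+4e_j(n)+2\log n .
\]
The sizes of $I^+$ and $J^+$ are multiples of $\ell$ in $[n/3,3n/4]$, and their sum
is at least $n$. Each of the two sets is a union of at most two intervals, and
there are at most $(n/\ell+1)^2$ possibilities for it. Let $n'$ minimize $d(n')/n'$
among the multiples of $\ell$ in $[n/3,3n/4]$. Taking expectations and using
Lemma~\ref{lm:basic}(ii) and (iii), we get
$-d(n)\le-n\,d(n')/n'+C\sqrt n\log(n/\ell)+28A\sqrt\ell$, that is,
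\[
\frac{d(n')}{n'}\le\frac{d(n)}n+\frac{C\log(n/\ell)}{\sqrt n}+\frac{28A\sqrt\ell}{n}.
\]
Start from a very large $n$ and apply this repeatedly until the size is at most
$m/2$. The values of $n$ used exceed $m/2$ and fall by a factor of at least $4/3$
each time. So the errors sum to at most $(C\log L+224A/\sqrt L)/\sqrt m$. Since
$d(n)/n\to0$, there is an integer $1\le a\le m/2$ with
\[
\frac{d(a)}a\le\frac{C\log L+A/10}{\sqrt m}.
\]
Write $m=ka+r$ with $0\le r<a$. By subadditivity and induction,
\[
d(m)\le m\,\frac{d(a)}a+d(r)\le\Bigl(C\log L+\frac A{10}+\frac A{\sqrt2}\Bigr)\sqrt m .
\]
This is at most $A\sqrt m$ once $A\ge10C\log L$. \qed

\begin{lemma}\label{lm:uniform}
Let $t\ge1$. With probability at least $1-e^{-t}$, the following holds for all
$q\ge1$ and $1\le m\le N$. Every $U\subseteq[N]$ with at most $m$ points that is a
union of at most $q$ intervals satisfies
\[
|\Phi(U)|\le Cq^2\sqrt m\,\bigl(t+\log(N/m)\bigr).
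\]
\end{lemma}
\pf Let $n$ be the power of two in $[N,2N)$, and put $M_j=n/2^j$ for $2^j\le n$.
There are at most $M_j^s$ unions of $s$ blocks of level $j$ in $[n]$. Apply
Lemma~\ref{lm:basic}(ii) to each of them with $u=s(t+2\log M_j+3)$. The total
failure probability is at most
$\sum_j\sum_{s\ge1}2e^{-t}M_j^{-1}e^{-3s}\le e^{-t}$. If there is no failure, then
Lemmas~\ref{lm:basic}(iii) and~\ref{lm:mean} show that each such union $W$ has
\[
|\Phi(W)|\le Cs^{3/2}2^{j/2}(t+\log M_j).
\]
The case $s=1$, summed over levels, gives $e_j(n)\le C2^{j/2}(t+\log M_j)$.

Given $U$, choose $j$ with $m\le2^j<2m$. Let $U^+$ be the union of the blocks of
level $j$ that meet $U$. There are at most $2q$ of them, and $U^+\setminus U$ is a
union of at most $4q$ disjoint intervals, each within a block. By superadditivity
and \eqref{eq:round},
\[
-q\,e_j(n)\le\Phi(U)\le\Phi(U^+)+4q\,e_j(n),
\]
and the bound follows. \qed

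\pfof{Theorem~\ref{thm:random}}
Use the first choice of $F$ for (a) and the second for (b), and assume the
conclusion of Lemma~\ref{lm:uniform}.

Call $[N]$ a \emph{region} of depth $0$. If $U$ is a region of depth $k$ with at
least six points and $I$ is a balanced segment of $U$, call $I$ and $U\setminus I$
regions of depth $k+1$. A region of depth $k$ has at most $(2/3)^kN$ points and is
a union of at most $k+1$ intervals.

Let $I,J$ be balanced segments of such a region $U$. The four sets $I\cap J$,
$I\setminus J$, $J\setminus I$ and $U\setminus(I\cup J)$ are pairwise separated,
and each is a union of at most $k+3$ intervals. Call them $V_1,\dots,V_4$. The
structures on $U$ for which both $I$ and $J$ are closed are exactly the unions of
structures on the $V_i$. Since the sizes of the $V_i$ add up to $|U|$,
\begin{equation}\label{eq:pinch}
F(U)-\sum_iF(V_i)=\Phi(U)-\sum_i\Phi(V_i)\le\eta_k,
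\qquad\eta_k=C(k+1)^3(2/3)^{k/2}\,t\sqrt N .
\end{equation}
Note that $\sum_k\eta_k\le Ct\sqrt N$.

\smallskip
(a) We show by induction on $|U|$ that any structures $X,Y$ on a region $U$ of
depth $k$ are joined on $U$ with overshoot $2+\sum_{i\ge k}\eta_i$. If $|U|\le5$,
remove $X$ and add $Y$. Otherwise take closed balanced segments $I$ for $X$ and $J$
for $Y$. Let $R$ have least energy among the structures on $U$ for which both are
closed. By \eqref{eq:pinch}, $E(R)\le-F(U)+\eta_k\le E(X)+\eta_k$. Pass from $X$ to
$R$ by induction on $I$ and $U\setminus I$ and by Lemma~\ref{lm:combine}. Pass from
$R$ to $Y$ in the same way with $J$. This proves the claim.

A call on $m$ points does $O(m^3)$ work and makes four recursive calls. The cubes
of their sizes sum to at most $2m^3/3$. So the total time is $O(N^3)$.

\smallskip
(b) For a region $U$, let $\pi$ be the Gibbs distribution on the structures on
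$U$. The Metropolis dynamics has Dirichlet form
\[
\mathcal E(f)=\sum_{\{X,Y\}:\,|X\triangle Y|=1}\min\{\pi(X),\pi(Y)\}\,(f(X)-f(Y))^2 .
\]
Its relaxation time is the least $\tau$ such that
$\mathrm{Var}_\pi f\le\tau\,\mathcal E(f)$ for all $f$. Let $\tau_k$ be the largest
relaxation time of a region of depth $k$. Regions with at most five points have
relaxation time at most $C$. For larger regions we decompose the state space into
overlapping sets, following Madras and Randall \cite{MR}.

Let $U$ have depth $k$. For a balanced segment $I$, let $\Omega_I$ be the set of
structures for which $I$ is closed, and let $\bar f_I$ be the mean of $f$ on
$\Omega_I$. The dynamics restricted to $\Omega_I$ is the product of the dynamics on
$I$ and on $U\setminus I$. The relaxation time of a continuous-time product chain
is the larger of those of its factors. Hence
\[
v_I:=\sum_{X\in\Omega_I}\pi(X)(f(X)-\bar f_I)^2\le\tau_{k+1}\mathcal E(f).
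\]
Fix one balanced segment $J$. By \eqref{eq:pinch},
$\pi(\Omega_I\cap\Omega_J)\ge e^{-\eta_k}$. Summing the inequality
$(\bar f_I-\bar f_J)^2\le2(f-\bar f_I)^2+2(f-\bar f_J)^2$ over this intersection,
with weights $\pi$, gives
$(\bar f_I-\bar f_J)^2\le4e^{\eta_k}\tau_{k+1}\mathcal E(f)$. By
Lemma~\ref{lm:split} the sets $\Omega_I$ cover all structures on $U$, so
\[
\mathrm{Var}_\pi f\le\sum_I\bigl(v_I+\pi(\Omega_I)(\bar f_I-\bar f_J)^2\bigr)
\le5N^2e^{\eta_k}\tau_{k+1}\,\mathcal E(f).
\]
Thus $\tau_k\le\max\{C,\,5N^2e^{\eta_k}\tau_{k+1}\}$. There are $O(\log(2N))$
depths, so
\[
\tau_0\le\exp\Bigl(\sum_k\eta_k+C\log^2(2N)\Bigr)\le\exp(Ct\sqrt N).
\]
Finally, the mixing time is $O(\tau_0\log(e/\min_X\pi(X)))$, and
$\min_X\pi(X)\ge e^{-CN}$. \qed

\section{Future Work and Open Problems}

For unit prices on circle bipartite graphs, Corollary~\ref{cor:budget} determines
the exponent of the best additive error in polynomial time, unless P${}={}$NP. A
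finer question remains when both ends are ground states, where the obstruction
of \cite{GHKW} does not apply. Can the direct barrier then be approximated within
a constant factor? It would also be useful to know whether the running time in
Theorem~\ref{thm:loop} can be improved to $f(\eps)N^{O(1)}$.

Theorem~\ref{thm:random} gives only upper bounds, and only for additive energies.
No matching lower bound on barriers holds for every letter distribution, because
of the two-letter case \cite{MC}. For four equally likely letters we do not know
whether $1/2$ is the true exponent. We also do not know whether the bound holds
for direct pathways between ground states, or for loop energies.

\begin{thebibliography}{99}
\small
\bibitem{Al} K.~S. Alexander. The rate of convergence of the mean length of the
longest common subsequence. \emph{Ann. Appl. Probab.} 4 (1994).

\bibitem{BJM} M. de Berg, B.~M.~P. Jansen, D. Mukherjee. Independent set
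reconfiguration thresholds of hereditary graph classes. arXiv:1610.03766.

\bibitem{BS} D. Bienstock, P. Seymour. Monotonicity in graph searching.
\emph{J. Algorithms} 12 (1991).

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{BMP} L. Bulteau, B. Marchand, Y. Ponty. A new parametrization for
independent set reconfiguration and applications to RNA kinetics. IPEC 2021.

\bibitem{BH} R. Bundschuh, T. Hwa. Statistical mechanics of secondary structures
formed by random RNA sequences. \emph{Phys. Rev. E} 65 (2002).

\bibitem{DLVC} I. Dot\'u, W.~A. Lorenz, P. Van Hentenryck, P. Clote. Computing
folding pathways between RNA secondary structures. \emph{Nucleic Acids Res.} 38
(2010).

\bibitem{FHMS} C. Flamm, I.~L. Hofacker, S. Maurer-Stroh, P.~F. Stadler, M. Zehl.
Design of multistable RNA molecules. \emph{RNA} 7 (2001).

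\bibitem{FHSW} C. Flamm, I.~L. Hofacker, P.~F. Stadler, M.~T. Wolfinger. Barrier
trees of degenerate landscapes. \emph{Z. Phys. Chem.} 216 (2002).

\bibitem{GK} S. Gadgil, M. Krishnapur. Random words in free groups, non-crossing
matchings and RNA secondary structures. arXiv:2007.12109.

\bibitem{GHKW} M. Gottschau, F. Happach, M. Kaiser, C. Waldmann. Budget
minimization with precedence constraints. arXiv:1905.13740.

\bibitem{HOST} H.~P. Hoang, N. Ohsaka, R. Saito, Y. Tamura. On (in)approximability
of MaxMin independent set reconfiguration. arXiv:2604.26714.

\bibitem{HT} C. Hyeon, D. Thirumalai. Chain length determines the folding rates of
RNA. \emph{Biophys. J.} 102 (2012).

\bibitem{KP} A. Kirkpatrick, K. Patton. Markov chain-based sampling for exploring
RNA secondary structure under the nearest neighbor thermodynamic model.
arXiv:2004.01089.

\bibitem{MR} N. Madras, D. Randall. Markov chain decomposition for convergence
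rate analysis. \emph{Ann. Appl. Probab.} 12 (2002).

\bibitem{MTSC} J. Ma\v{n}uch, C. Thachuk, L. Stacho, A. Condon. NP-completeness of
the energy barrier problem without pseudoknots and temporary arcs. \emph{Natural
Computing} 10 (2011).

\bibitem{MSZT} D.~H. Mathews, J. Sabina, M. Zuker, D.~H. Turner. Expanded sequence
dependence of thermodynamic parameters improves prediction of RNA secondary
structure. \emph{J. Mol. Biol.} 288 (1999).

\bibitem{MC} L.-A. Mathieson, A. Condon. On low energy barrier folding pathways
for nucleic acid sequences. DNA 21, 2015.

\bibitem{Ma} A. Maurer. Concentration inequalities for functions of independent
variables. \emph{Random Structures Algorithms} 29 (2006).

\bibitem{MH} S.~R. Morgan, P.~G. Higgs. Barrier heights between ground states in a
model of RNA secondary structure. \emph{J. Phys. A} 31 (1998).

\bibitem{NJ} R. Nussinov, A.~B. Jacobson. Fast algorithm for predicting the
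secondary structure of single-stranded RNA. \emph{Proc. Natl. Acad. Sci. USA} 77
(1980).

\bibitem{Pi} J.-C. Picard. Maximal closure of a graph and applications to
combinatorial problems. \emph{Management Science} 22 (1976).

\bibitem{RKMR} A. Rafiey, J. Kinne, J. Ma\v{n}uch, A. Rafiey. Ordering with
precedence constraints and budget minimization. arXiv:1507.04885.

\bibitem{TMRM} C. Thachuk, J. Ma\v{n}uch, A. Rafiey, L.-A. Mathieson, L. Stacho,
A. Condon. An algorithm for the energy barrier problem without pseudoknots and
temporary arcs. Pacific Symposium on Biocomputing, 2010.

\bibitem{ZS} M. Zuker, P. Stiegler. Optimal computer folding of large RNA
sequences using thermodynamics and auxiliary information. \emph{Nucleic Acids
Res.} 9 (1981).
\end{thebibliography}

\end{document}
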